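# Exact Arithmetic and Temporal Graphs: Matching Upper Bounds for Graph State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alsmann, Noori and Lange showed that diagonal graph state space models (GSSMs) recognise every property of temporal graphs definable in $\mathrm{pLTL}_f\times\mathrm K^\#$, and that recursive temporal graph neural networks recognise those of the stronger logic $\mu\mathrm{TL}_f\times\mathrm K^\#$. They left matching upper bounds open. We prove that a $\mu\mathrm{TL}_f\times\mathrm K^\#$ property is recognised by a GSSM with nonnegative diagonal gates *if and only if* it is definable in $\mathrm{pLTL}_f\times\mathrm K^\#$. The upper bound holds in exact real arithmetic, for arbitrary weights and the usual activation functions, on graphs of unbounded degree. Constant gates of finite order add exactly the modular predicates, and unrestricted gates add exactly the recursion that does not pass through a neighbourhood operator. We also show that the characterisation of diagonal GSSMs becomes false when the edges are not allowed to change.

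**Keywords**

state space models, temporal graphs, expressive power, product logics, o-minimality

## 1. Introduction

State space models (SSMs) such as Mamba [1] update their memory by a linear recurrence, often with nonnegative diagonal gates. Which finite-state properties can such a recurrence track? Over words, Merrill et al. [2] placed common variants in $\mathrm{TC}^0$. Sarrof et al. [3] showed that, at finite precision, the regular languages of nonnegative SSMs are the star-free ones. Alsmann et al. [4] related several kinds of gates to pure-past temporal logic ($\mathrm{pLTL}_f$), and Nowak et al. [5] showed that the answers depend on the arithmetic.

For graph SSMs (GSSMs) [6], the logical bounds known to us are all lower bounds. Following Sälzer et al. [7], Alsmann, Noori and Lange [8] proved that diagonal GSSMs express $\mathrm{pLTL}_f\times\mathrm K^\#$ and that recursive temporal graph neural networks (recTGNNs) express $\mu\mathrm{TL}_f\times\mathrm K^\#$. Their first theorem has no unrestricted converse in exact arithmetic, because diagonal SSMs recognise $a^nb^n$ [3, 4]. We therefore ask which *finite-state* properties, meaning those of $\mu\mathrm{TL}_f\times\mathrm K^\#$, a GSSM recognises. Barceló et al. [9] treat static GNNs in the same way, relative to first-order logic. We show that the answer for diagonal GSSMs is exactly $\mathrm{pLTL}_f\times\mathrm K^\#$, and we give the exact answer for two larger classes of gates (Theorem 1). No assumption on precision, stability or output margin is needed.

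Two obstacles are specific to graphs. First, recursion can pass back and forth between a node and its neighbours, and for static edges this makes the statement false (Theorem 2). Second, all nodes share one time axis, so the past of one node cannot be pumped without pumping the others. We use changing edges to remove the feedback, and Henckell's theorem [12, 13] to deal with the shared time axis. Our monotonicity argument in Lemma 3 follows an idea from Boshernitzan's discrete Hardy fields [10]. Knorozova and Ronca [11] also exploit monotonicity, for recurrent cascades over words. The passage to a stable modulus comes from Barrington et al. [14].

## 2. Models

**Temporal graphs.** A temporal graph $TG=G_1\cdots G_n$ consists of finite, simple, undirected graphs $G_t=(V,E_t,c_t)$ with colourings $c_t:V\to\{0,1\}^k$. A *history* is a pair $x=(TG,v)$ with *root* $v\in V$ and length $|x|=n$. Its prefix of length $t$ is $x_{\le t}=(TG_{\le t},v)$. A property is a set of histories of positive length. Words are the histories with one node.

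**Arithmetic.** Fix an o-minimal expansion of the real field. A set or map is *tame* if it is first-order definable there, with real parameters. One may take the real field with exponentiation [16]. Then feed-forward networks with ReLU, threshold, sigmoid, tanh, softplus or SiLU activations, products and normalisation are tame. We use one consequence of cell decomposition [15, Ch. 3]:

**(CD)** Every tame subset of $\mathbb R^d\times\mathbb R$ is a Boolean combination of sets $S'\times\mathbb R$, $\{(z,y):y\ge f(z)\}$ and $\{(z,y):y\le f(z)\}$, with $S'\subseteq\mathbb R^d$ and $f:\mathbb R^d\to\mathbb R$ tame.

**Networks.** A *GSSM* starts from the features $\boldsymbol f_v(t)=c_t(v)$ and applies finitely many layers of two kinds. A *message-passing layer* computes

$$\boldsymbol f'_v(t)=\mathrm{comb}\Big(\boldsymbol f_v(t),\sum_{\{u,v\}\in E_t}\boldsymbol f_u(t)\Big).$$

A *recurrent layer* computes, from a fixed initial vector $\boldsymbol h_v(0)=\boldsymbol h_0$,

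$$\boldsymbol h_v(t)=A(\boldsymbol f_v(t))\,\boldsymbol h_v(t-1)+b(\boldsymbol f_v(t)),\qquad \boldsymbol f'_v(t)=\phi(\boldsymbol h_v(t),\boldsymbol f_v(t)).$$

All maps are tame. A history is accepted if the root's final feature at the last time lies in a fixed tame set. This includes the model of [8]. We write $L$ for the number of message-passing layers.

A recurrent layer is *diagonal* if every $A(\boldsymbol f)$ is diagonal with nonnegative entries, as in [4]. A GSSM is diagonal if all its recurrent layers are. It is *periodically mixed* if each recurrent layer is diagonal or has a constant gate of finite order, such as a permutation matrix.

The *memory* $s(x)$ lists the root's vectors $\boldsymbol h_v(|x|)$ in the order of the layers. By appending a layer with gate zero, we may assume that acceptance is a tame condition on $s(x)$.

## 3. Logics

**Over words.** The logic $\mathrm{pLTL}_f$ has Boolean connectives, $\mathtt Y$ (yesterday) and $\mathtt S$ (since), from which the other past operators are derived. Evaluated at the last position, it defines exactly the star-free languages [17, 18]. The logic $\mathrm{pLTL}_f[\mathrm{MOD}]$ can also test the time modulo constants.

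The logic $\mu\mathrm{TL}_f$ has the recursion operator $\mathtt{rec}X.\psi$. As in [8, Theorem 2], formulas are *guarded*: each occurrence of $X$ lies under a $\mathtt Y$ within $\psi$. Fixpoints are then unique, and guarded systems of equations can be written as single formulas [8]. This logic defines exactly the regular languages.

**Over temporal graphs.** The product of each of these logics with $\mathrm K^\#$ [19, 8] adds *counting formulas* $\sum_k b_k\cdot\#\psi_k\le d$ with integer coefficients. Here $\#\psi$ is the number of current neighbours satisfying $\psi$. The modalities $\Diamond$ and $\Box$ are special cases, and the indicator terms allowed in [8] can be removed by case distinction. The logic $\mathrm K^\#$ itself has no temporal operators. A $\mu\mathrm{TL}_f\times\mathrm K^\#$ formula is *stratified* if no counting subformula has a free recursion variable.

**Lemma 1 (Types).** *For each closed $\mu\mathrm{TL}_f\times\mathrm K^\#$ formula $\varphi$ there is a map $\tau$ from histories to a finite set of types such that $\tau(x)$ determines whether $x\models\varphi$. For each type $\sigma$, the condition $\tau(G_1\cdots G_n,v)=\sigma$ is expressed by a fixed $\mathrm K^\#$ formula at $v$ in $G_n$, once every node $u$ is also labelled by $\tau(G_1\cdots G_{n-1},u)$.*

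*Proof.* Give histories of length zero a special type. Otherwise let $\tau(x)$ be the set of formulas in the Fischer–Ladner closure of $\varphi$ that hold in $x$. Unfold each such formula until all fixpoints lie under a $\mathtt Y$. This terminates by guardedness. The result is a $\mathrm K^\#$ formula over colours and atoms $\mathtt Y\psi$ with $\psi$ in the closure. □

In particular, for fixed $t$, the condition "$|x|=t$ and $\tau(x)=\sigma$" is expressible in $\mathrm{pLTL}_f\times\mathrm K^\#$.

For a labelled graph $G$, let $U_L(G,v)$ be the tree of non-backtracking walks from $v$ of length at most $L$. Each walk carries the labels of its endpoint.

**Lemma 2 (Unravelling).** *Let $\psi$ be a $\mathrm K^\#$ formula that may use an extra atom marking the root. There is a $\mathrm K^\#$ formula without this atom that holds at $(G,v)$ iff $\psi$ holds at the root of $U_L(G,v)$.*

*Proof.* We show by induction on $\psi$ that its truth at a walk $u_0\cdots u_e$ is a Boolean combination of statements $G,u_i\models\chi$, depending only on $\psi$ and $e$. The lemma is the case $e=0$. Atoms and connectives are immediate.

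For $\sum_k b_k\#\psi_k\le d$, apply the induction hypothesis to each $\psi_k$ at depths $e\pm1$. Distinguish cases according to the truth values, at $u_0,\dots,u_e$, of the finitely many formulas involved. In each case the parent's contribution is a constant, and a child $u_0\cdots u_eu$ satisfies $\psi_k$ iff $G,u\models\chi_k$, for a fixed $\chi_k$. If $e=L$, there are no children. Otherwise the number of such children is $\#\chi_k$ at $u_e$, minus one if $e>0$ and $G,u_{e-1}\models\chi_k$. After a further case distinction on these last statements, we are left with a counting formula at $u_e$. □

## 4. Tools over Words

### 4.1. Cascades

A *cascade* is a tame map $\Phi:\mathbb R^d\to\mathbb R^d$ whose $i$-th coordinate depends only on $z_1,\dots,z_i$ and is nondecreasing in $z_i$. Powers and direct products of cascades are cascades.

A *cascade sequence* is a sequence $(g(\Phi^k(z)))_{k\ge0}$ with $g$ tame. Its subsequences along arithmetic progressions are cascade sequences, and finitely many cascade sequences can be generated by a common $\Phi$ and $z$.

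**Lemma 3 (One phase).** *For every cascade $\Phi$ and tame set $S$ there is a $B$ such that, for all $z$, the truth value of $\Phi^k(z)\in S$ changes at most $B$ times as $k$ grows.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Write $z=(z',z_d)$, and let $\Phi'$ be the cascade on the first $d-1$ coordinates. It suffices to treat the sets in (CD). The induction hypothesis covers $S'\times\mathbb R$. For $S=\{z_d\ge f(z')\}$, put

$$S'=\{z':\Phi_d(z',f(z'))\ge f(\Phi'(z'))\}.$$

By monotonicity, the orbit cannot leave $S$ while $z'\in S'$, and cannot enter $S$ while $z'\notin S'$. So if membership in $S'$ changes at most $B'$ times, membership in $S$ changes at most $B'+1$ times. The case $z_d\le f(z')$ is symmetric. □

We also need two consecutive phases of fixed total length. Here the second phase must be short compared with the first. Indeed, on $a^ib^k$ with $k\ge i$, a diagonal SSM can find the parity of $i$ by testing whether $\#a-2\#b$ ever hits zero.

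**Lemma 4 (Two phases).** *Let $W(i,k)=\Psi^k(\Upsilon(\Phi^i(z)))\in\mathbb R^d$, where $\Phi,\Psi$ are cascades and $\Upsilon$ is tame. Let $S\subseteq\mathbb R^d\times\mathbb R^e$ be tame. There is a $B$ such that for every $J$, all sufficiently large $N$ and all $\eta\in\mathbb R^e$, the truth value of $(W(N-k,k),\eta)\in S$ changes at most $B$ times for $0\le k\le J$. The threshold for $N$ does not depend on $\eta$.*

*Proof.* We use induction on $e$, for all $W$ at once. Let $e=0$. For fixed $k$, Lemma 3 shows that the truth value of $W(i,k)\in S$ has a limit $\beta_k$ as $i\to\infty$. For fixed $i$, it changes at most $B$ times in $k$, with $B$ independent of $i$. Hence so does $\beta_k$. For large $N$, the values in question are $\beta_0,\dots,\beta_J$.

Let $e>0$ and $\eta=(\eta',\eta_e)$. By (CD) and the induction hypothesis, we need only treat comparisons of $\eta_e$ with $f_k=f(W(N-k,k),\eta')$ for tame $f$. The pair

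$$\widetilde W(i,k)=(W(i+1,k),\,W(i,k+1))$$

has the same form as $W$, with $\Psi\times\Psi$ in place of $\Psi$ and $(\Upsilon\circ\Phi,\Psi\circ\Upsilon)$ in place of $\Upsilon$. The inequality $f_k\le f_{k+1}$ is a tame condition on $(\widetilde W(N-1-k,k),\eta')$. By induction, its truth value changes a bounded number of times. So $f_0,\dots,f_J$ consists of boundedly many monotone pieces, and on each piece the comparison with $\eta_e$ changes at most once. □

### 4.2. Automata with a Clock

A *clocked automaton* has a finite state set $Q$, a surjective *grade* map $\rho:Q\to\mathbb Z_M$ and a finite alphabet $\Sigma$. Each letter $a$ is a partial map $q\mapsto qa$ that raises the grade by one. It is defined exactly on the states whose grade lies in a coset $\Gamma_a$ of a subgroup $D(a)\le\mathbb Z_M$.

A word $u$ is *admissible* from grade $r$ if it is defined on the states of grade $r$. The set $\Gamma_u$ of these grades is empty or a coset of $D(u)$, the intersection of the groups of its letters. Congruences below are modulo $M$. Fix a multiple $\omega\ge2$ of $M$ such that every $u^\omega$ acts idempotently. Note that $\Gamma_{u^i}=\Gamma_{u^\omega}$ for $i\ge\omega$.

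A *section* is a set $Z\subseteq Q$ on which $\rho$ is injective and whose grades form a coset. A *line* is a coset of a subgroup of prime-power order, including order one. A section $Z$ is *pumpable* if, for each line $\Lambda\subseteq\rho(Z)$ with more than one element, the part of $Z$ over $\Lambda$ has the form

$$\{q\,w^iy:i\ge\omega\},\quad\text{with $w$ nonempty and all these states defined.}\tag{1}$$

**Lemma 5 (Covering).** *Suppose that a clocked automaton satisfies the following, for all words $y$ and nonempty words $w,w'$.*

- **(A1)** *If $|w|\equiv0$, then $w^{\omega+1}$ and $w^\omega$ act alike.*
- **(A2)** *If $|w|\equiv|w'|$ has prime-power order in $\mathbb Z_M$, then $q\,w^{\omega+1}y\,w'^{\,\omega}=q\,w^\omega y\,w'^{\,\omega+1}$ whenever both sides are defined.*

*Then $\Sigma^+$ has a finite partition into star-free languages $K$ such that each nonempty set $qK=\{qu:u\in K,\ qu\text{ defined}\}$ lies in a pumpable section.*

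We use Henckell's theorem [12] in its language form [13]. Let $\theta:\Sigma^+\to T$ be a morphism onto a finite semigroup. Let $\mathcal S$ be the least family of subsets of $T$ that contains the singletons and is closed under subsets, products and $X\mapsto\bigcup_{n\ge e}X^n$, where $X^e$ is idempotent. Then $\Sigma^+$ has a finite partition into star-free languages $K$ with $\theta(K)\in\mathcal S$.

*Proof of Lemma 5.* A *pattern* is an expression $\pi=u_0w_1^*u_1\cdots w_m^*u_m$ with all $w_k$ nonempty. Its *instances* replace the stars by exponents at least $\omega$. Let $q\pi$ be the set of states reached from $q$ by instances.

*Step 1: a nonempty set $q\pi$ is a pumpable section.* The *schedule* of an instance is $(g_0,\dots,g_m)$, where $g_k$ is the grade at which $u_k$ starts. By (A1), applied to powers of $w$, the action of $w^i$ for $i\ge\omega$ depends only on $i|w|$ modulo $M$. So the schedule determines the state reached.

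Take $w_{m+1}$ to be empty. The schedules of admissible instances are the solutions of

$$g_0=\rho(q),\qquad g_k\in\Gamma_{u_kw_{k+1}^\omega},\qquad g_k-g_{k-1}-|u_{k-1}|\in\langle|w_k|\rangle .$$

They form a coset of the group

$$\Delta=\{\delta:\ \delta_0=0,\ \ \delta_k\in D(u_kw_{k+1}),\ \ \delta_k-\delta_{k-1}\in\langle|w_k|\rangle\}.$$

In particular, the grades of $q\pi$ form a coset.

A *block* is a vector that has a constant value $h\neq0$ of prime-power order on an interval $[a,b]\subseteq[1,m]$ and is zero elsewhere. Let $\delta\in\Delta$ have prime-power order, and let $h=\delta_e\ne0$. Take the maximal interval $[a,b]\ni e$ on which the entries have order at least that of $h$. The subgroups of a cyclic $p$-group form a chain. Therefore $h$ lies in $\langle\delta_k\rangle$ for $k\in[a,b]$, in $\langle\delta_a-\delta_{a-1}\rangle$, and, if $b<m$, in $\langle\delta_{b+1}-\delta_b\rangle$. So the block with value $h$ on $[a,b]$ belongs to $\Delta$, and subtracting it shrinks the support of $\delta$. Since $\Delta$ is the sum of its primary components, we obtain two facts.

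1. Every $\delta\in\Delta$ with $\delta_m=0$ is a sum of blocks in $\Delta$ with $b<m$.
2. If $\delta\in\Delta$ and $\delta_m=h\neq0$ has prime-power order, then $\Delta$ contains a block with value $h$ and $b=m$.

Consider a block in $\Delta$ with $b<m$ and an admissible instance $\alpha\,w_a^i\,\beta\,w_{b+1}^k\,\gamma$. Choose positive powers $w$ of $w_a$ and $w'$ of $w_{b+1}$ with $|w|\equiv|w'|\equiv h$. Of the two instances

$$\alpha w_a^i\,(w^{\omega}\beta\,w'^{\,\omega+1})\,w'^{\,\omega-1}w_{b+1}^k\gamma
\quad\text{and}\quad
\alpha w_a^i\,(w^{\omega+1}\beta\,w'^{\,\omega})\,w'^{\,\omega-1}w_{b+1}^k\gamma,$$

the first has the original schedule and the second has that schedule plus the block. Both are admissible, so they reach the same state by (A2). By fact 1, $q\pi$ has at most one state of each grade.

Now let $r+\langle h\rangle$ be a nontrivial line in $\rho(q\pi)$. Take a block on $[a,m]$ as in fact 2, an admissible instance $\alpha w_a^i\beta$ ending in grade $r$, and a power $w$ of $w_a$ with $|w|\equiv h$. The instances $\alpha w_a^iw^k\beta$ with $k\ge\omega$ are admissible, and their final grades fill the line. This is the form (1).

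*Step 2: for each pattern $\pi$ containing a letter, there is a pattern $\pi'$ with $q\pi^n\subseteq q\pi'$ for all $q$ and all large $n$.* We may assume that $\pi^2$ has an instance admissible from some grade, as otherwise there is nothing to show. Replace each $w_k^*$ by $w_kw_k^*$. This changes no set $q\pi^n$, and every letter of $\pi$ now occurs outside the stars.

We claim that $\pi$ has an instance $w$ with the following property. For $n\ge3$, if an instance of $\pi^n$ is admissible from $r$, then so is an instance of $\pi\pi w^{n-3}\pi$ of congruent length. The latter is itself an instance of $\pi^n$, so both reach the same state by Step 1. Hence $\pi'=\pi\pi w^*\pi$ will do.

The claim concerns only congruences on exponents. By the Chinese remainder theorem, all exponents, including those in $w$, can be chosen separately for each maximal prime-power divisor of $M$. So assume that $M$ is a prime power.

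Then some letter $a$ of $\pi$ has a group $D=D(a)$ contained in those of all the others. Write $\pi=\alpha\beta$, where the pattern $\beta$ begins with $a$. Call an instance of $\beta\alpha$ *neutral* if its length lies in $D$ and it is admissible from some grade in $\Gamma_a$, and hence from all of them. Neutral words can be concatenated freely. By the description of schedules, their lengths form a coset in $\mathbb Z_M$.

An admissible instance of $\pi^n$ has the form $\alpha_1z_1\cdots z_{n-1}\beta_1$ with neutral $z_i$, since each $z_i$ starts and ends in $\Gamma_a$. In particular, neutral words exist. Fix one, $z=\beta_0\alpha_0$, and put $w=\alpha_0\beta_0$. A coset is closed under integer combinations whose coefficients sum to one. So there is a neutral $z'=\beta'\alpha'$ with

$$|z'|\equiv|z_1|+\dots+|z_{n-1}|-(n-2)|z|.$$

The word $\alpha_1z'z^{n-2}\beta_1=(\alpha_1\beta')(\alpha'\beta_0)\,w^{n-3}(\alpha_0\beta_1)$ proves the claim.

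*Step 3.* Apply Henckell's theorem to the semigroup of partial maps generated by $\Sigma$. By induction on the construction of $\mathcal S$, each $X\in\mathcal S$ has a pattern $\pi$ with $qX\subseteq q\pi$ for all $q$. Singletons use words, and products use concatenation. The last operation uses Step 2, because each $X^n$ with $n\ge e$ equals arbitrarily high powers of $X$. Step 1 finishes the proof. □

## 5. Expressiveness over Temporal Graphs

**Theorem 1 (Exact expressive power).** *A property defined by a $\mu\mathrm{TL}_f\times\mathrm K^\#$ formula $\varphi$ is recognised*

*(a) by a diagonal GSSM iff it is definable in $\mathrm{pLTL}_f\times\mathrm K^\#$;*

*(b) by a periodically mixed GSSM iff it is definable in $\mathrm{pLTL}_f[\mathrm{MOD}]\times\mathrm K^\#$;*

*(c) by a GSSM with unrestricted gates iff it is definable by a stratified formula.*

### 5.1. Lower Bounds

The constructions for (a) and (b) are those of [4, 8]. Compute the truth value $[\psi]\in\{0,1\}$ of each subformula in turn. Counting formulas use message passing. The formula $\psi\,\mathtt S\,\chi$ uses $h_t=[\psi\wedge\neg\chi]\,h_{t-1}+[\chi]$ with $h_0=0$. For $\mathtt Y\psi$, use $h_t=h_{t-1}/4+[\psi]$ with $h_0=0$. Then $4(h_t-[\psi])$ is at least $1$ if $\mathtt Y\psi$ holds and at most $1/3$ otherwise. Modular predicates use cyclic permutation gates.

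A stratified formula is a regular condition on the colours and the truth values of its maximal counting subformulas. These are computed by induction. A finite automaton is then simulated by one recurrent layer whose gates are its transition matrices, as in [2].

### 5.2. From Temporal Graphs to Clocked Automata

Fix a GSSM, with any gates, that recognises $\varphi$. Let $\tau$ be as in Lemma 1.

**Gluing.** Let $G$ be a coloured graph with root $v$, and let $x_u$ be a history of length $t$ for each node $u$ of $G$. The history $G\langle x_u\rangle$ is the disjoint union of the $x_u$, followed by one more snapshot. In that snapshot, the roots of the $x_u$ form a copy of $G$, and all other nodes are isolated and have a fixed colour. The root is that of $x_v$.

The type of $G\langle x_u\rangle$ depends only on $G$ and the types of the $x_u$. Its memory is

$$s(G\langle x_u\rangle)=F_G\big(s(x_v),(s(x_u))_{u\ne v}\big)\tag{2}$$

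for a tame map $F_G$.

By gluing and Lemma 1, the set of types realised at length $t$ determines the set realised at length $t+1$. These sets are therefore periodic from some $t_0\ge1$ on, say with period $M$.

**Contexts.** A *context* $C$ is a finite sequence of gluings, each with one open node and with fixed *side histories* at the other nodes. To obtain $C[x]$, put $x$ at the first open node, put the result at the second, and so on. The *depth* of $C$ is the number of gluings whose open node is not the root.

For histories of equal length, write $x\sim_jx'$ if $C[x]$ and $C[x']$ agree on $\varphi$ for all contexts of depth at least $j$. This relation depends only on the two types and the length. From $t_0$ on, it depends on the length only modulo $M$, since side histories can be replaced by histories of the same type that are $M$ steps longer or shorter.

For $|x|\ge t_0$, let $[x]_j$ be the pair consisting of $|x|\bmod M$ and the $\sim_j$-class of $\tau(x)$. These pairs form a finite set $Q_j$, graded by the first component. Each of them is realised at every length $t\ge t_0$ of its grade. We record three facts.

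- The state $[x]_0$ determines whether $x\models\varphi$, by the empty context.
- The set $Q_{L+1}$ has one state of each grade. Indeed, acceptance depends only on the nodes within distance $L$ of the root in the union of all snapshots. Each intermediate history of $C[x]$ is attached to the rest only through its root. So the nodes of $x$ have distance at least the depth of $C$.
- The state $[G\langle x_u\rangle]_j$ depends only on $G$, on $[x_v]_j$ and on the $[x_u]_{j+1}$ for $u\ne v$. To see this, replace one argument at a time and absorb the gluing into the context.

Thus a rooted graph whose other nodes are labelled by states of $Q_{j+1}$ of grade $r$ induces a map from grade $r$ to grade $r+1$ of $Q_j$. Call such a map a *step*. Let $T_{j,r}$ be the set of composites of $M$ steps starting in grade $r$. Replacing $M$ by $eM$ replaces $T_{j,r}$ by its $e$-th power. We may therefore choose $M$ so that

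$$T_{j,r}\,T_{j,r}=T_{j,r}\qquad\text{for all }j\le L\text{ and all }r.\tag{3}$$

**Letters.** A *letter of level $j$* is a rooted coloured graph whose other nodes are labelled by sections of $Q_{j+1}$ that have some grade in common. The common grades form a coset $\Gamma_a$, which is $\mathbb Z_M$ if there are no other nodes. On grade $r\in\Gamma_a$, the letter acts as the step obtained by taking from each label its state of grade $r$. We identify letters that induce the same partial map. Any set of letters then makes $Q_j$ a clocked automaton.

A map from histories to a finite set is *definable* in a logic if each of its fibres is.

**Lemma 6 (Reading letters).** *Let $\mathcal L$ be $\mathrm{pLTL}_f\times\mathrm K^\#$ or the stratified fragment. Suppose that a section $Z(x)\ni[x]_{j+1}$ is assigned $\mathcal L$-definably to each $x$ with $|x|\ge t_0$. Then a letter $a(x)$ with labels in the range of $Z$ can be assigned $\mathcal L$-definably to each $x$ with $|x|>t_0$, so that*

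$$[x]_j=[x_{\le t_0}]_j\ a(x_{\le t_0+1})\,a(x_{\le t_0+2})\cdots a(x).$$

*Proof.* Let $x=(TG,v)$ have length $n$, and put $U=U_L(G_n,v)$. For a walk $p$ ending in $u$, let $x_p=(TG_{\le n-1},u)$. A walk of length less than $L$ has neighbours in bijection with those of its endpoint. By induction over the layers, after $i$ message-passing layers, each walk of length at most $L-i$ has the same features at time $n$ in $U\langle x_p\rangle$ as its endpoint has in $x$.

So $x$ and $U\langle x_p\rangle$ have the same memory. By (2), they are accepted in the same contexts, and hence have the same state in $Q_j$. Let $a(x)$ be $U$ with each non-root walk $p$ labelled by $Z(x_p)$. Then $[x]_j=[x_{\le n-1}]_j\,a(x)$.

For definability, fix a representative type for every state. Then $q\,a(x)=q'$ holds iff every label contains a state of grade $\rho(q)$ and the representatives of these states and of $q$ give the root of $U$ a type in $q'$. By Lemma 1, this is a $\mathrm K^\#$ condition on $U$ with its root marked. Lemma 2 turns it into a $\mathrm K^\#$ condition on the labelled graph $G_n$. Finally, replace each label by $\mathtt Y\psi$, where $\psi$ defines the corresponding fibre of $Z$. □

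### 5.3. Upper Bound for Diagonal GSSMs

Assume now that the GSSM is diagonal. The $i$-th coordinate of $F_G(s,\xi)$ is $a\,s_i+b$ with $a\ge0$, where $a$ and $b$ depend only on $\xi$ and on coordinates of $s$ from earlier layers. So $F_G(\cdot,\xi)$ is a cascade.

A formula without modular predicates cannot compute $[x]_j$, because it cannot compute the grade. We compute instead a section containing $[x]_j$ whose states are realised by cascade sequences.

Let $Z\subseteq Q_j$ be a section and $\Lambda\subseteq\rho(Z)$ a line with subgroup $H$. A *supply* for $(Z,\Lambda)$ consists of

- a *period* $\ell\ge1$ whose residue generates $H$, and
- for every sufficiently large $n$ with residue in $\Lambda$, a history $x_n$ of length $n$ with $[x_n]_j\in Z$,

such that each $(s(x_{n+k\ell}))_{k\ge0}$ is a cascade sequence. A section is *supplied* if it has a supply for each of its lines.

**Lemma 7 (Main induction).** *For $0\le j\le L+1$, every singleton in $Q_j$ is supplied, and a supplied section $Z_j(x)\ni[x]_j$ can be assigned $\mathrm{pLTL}_f\times\mathrm K^\#$-definably to each $x$ with $|x|\ge t_0$.*

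*Proof.* We use downward induction on $j$. For $j=L+1$, the histories of one isolated node of constant colour supply every section. Put $Z_{L+1}(x)=Q_{L+1}$.

Let $j\le L$. Let $\Sigma$ consist of the letters with supplied labels, and fix one such labelled graph for each. By induction, every step is induced by a letter of $\Sigma$, and Lemma 6 applies to $Z_{j+1}$.

Fix a supply for each supplied section of $Q_{j+1}$ and each of its lines. For a subgroup $H$ of prime-power order, let $\ell_H$ be the least common multiple of $M/|H|$ and the periods of the fixed supplies with subgroup $H$. An integer $\ell$ generates $H$ iff $\gcd(\ell,M)=M/|H|$. This condition is preserved by least common multiples, so $\ell_H$ generates $H$.

*Step 1: realising words.* Fix $H$. Let $x$ be a sufficiently long history, and let $y\in\Sigma^*$ be admissible from every grade in $|x|+H$. Define $x*y$ by gluing on the letters of $y$ in turn, with the history built so far at the root. When that history has length $t$, a node labelled $Z$ receives the member of length $t$ of the supply for $(Z,t+H)$. Then $[x*y]_j=[x]_j\,y$.

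Let $\ell$ be a multiple of $\ell_H$. By (2), for all $x$ of length $n+k\ell$, with $n$ fixed, we have

$$s(x*y)=F_y(s(x),\xi_k).$$

Here $F_y$ is tame, $F_y(\cdot,\xi)$ is a cascade, and $\xi_k$ lists the memories of the supplied histories used. Thus $\xi_k=g_y(\Theta^k(\zeta_0))$ for a cascade $\Theta$, which can be chosen in common for finitely many $y$ and $n$.

If $|w|=\ell$, then $(\zeta,s)\mapsto(\Theta(\zeta),F_w(s,g_w(\zeta)))$ is a cascade, and it describes appending one more copy of $w$. Appending $y$ is described by the tame map $(\zeta,s)\mapsto(\zeta,F_y(s,g_y(\zeta)))$. Now let $|w|=|w'|=\ell$, and let $w$ and $yw'$ be admissible from all of $|x|+H$. Use $n=|x|$ for $w$ and $y$, and $n=|x|+|y|$ for $w'$. We obtain

$$s(x*w^iy\,w'^{\,k})=\mathrm{pr}\big(\Psi^k(\Upsilon(\Phi^i(z)))\big),\tag{4}$$

where $\Phi,\Psi$ are cascades, $\Upsilon$ is tame and $\mathrm{pr}$ is a projection. Without $w'$, the same argument shows that $(s(x*w^iy))_i$ is a cascade sequence.

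*Step 2: singletons and pumpable sections are supplied.* Consider a set of the form (1) over a line with subgroup $H=\langle|w|\rangle$. For each residue class modulo $|w|$ that contains integers of grade $\rho(q)$, fix a long history $x$ with $[x]_j=q$ whose length lies in this class. By the Chinese remainder theorem, the histories $x*w^iy$ give exactly one history of each large length over the line. By Step 1, applied to a power of $w$, they form a supply of period $\mathrm{lcm}(|w|,\ell_H)$.

Every singleton $\{q'\}$ has the form (1). Indeed, take a long history with state $q'$. The run given by Lemma 6 repeats a state $q$, so $qw=q$ and $qy=q'$ for suitable $w$ and $y$. Thus both trivial and nontrivial lines have supplies.

*Step 3: exchanging loops.* Let $|w|=|w'|$ be a positive multiple of $\ell_H$, and let $w$ and $yw'$ be admissible from all of $\rho(q)+H$. We claim that

$$q\,w^{\omega+1}y\,w'^{\,\omega}=q\,w^\omega y\,w'^{\,\omega+1}.\tag{5}$$

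Suppose that the two sides are distinct states $q_1,q_2$. They have the same grade, so a context $C$ of depth at least $j$ separates them. After replacing its side histories by others of the same types, $C$ separates them at every length $t\ge t_0$ of that grade. By (2), acceptance in all these contexts is one tame condition $(s,\eta)\in S$. Here $s$ is the memory of the inserted history, and $\eta$ lists the memories of the side histories.

Take a long history $x$ with $[x]_j=q$, and let $B$ be the bound of Lemma 4 for (4) and $S$. Put $J=(B+2)\omega$, and take a large $N$ congruent to $1$ modulo $\omega$. The histories $x*w^{N-k}y\,w'^{\,k}$ with $\omega\le k\le J$ all have the same length, so one $\eta$ serves for all of them. Their state is $q_1$ when $\omega$ divides $k$, and $q_2$ when $\omega$ divides $k-1$. So the truth value of the condition changes more than $B$ times. This contradicts Lemma 4 and proves (5).

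*Step 4: (A1) and (A2) hold.* Let $|w|\equiv0$. If $qw$ is undefined, so are $qw^\omega$ and $qw^{\omega+1}$. Otherwise, by (3), there are words $u,u'$ of length $\ell_{\{0\}}$ that act on grade $\rho(q)$ as $w$ and $w^\omega$ do. Apply (5) to $u$ and $u'$, with $H=\{0\}$ and $y$ empty. As $w^\omega$ is idempotent, this gives $qw^{\omega+1}=qw^\omega$.

For (A2), put $h=|w|\bmod M$ and $H=\langle h\rangle$. Since $qw^\omega$ is defined, $w$ is admissible from all of $\rho(q)+H$. So is $yw'$, because the coset $\Gamma_{yw'}$ contains $\rho(q)$ and $\rho(q)+h$. The number $\mathrm{lcm}(|w|,|w'|,\ell_H)$ generates $H$, so it has a positive multiple $\ell\equiv h$. Apply (5) to the powers of $w$ and $w'$ of length $\ell$. By (A1), the resulting equation is (A2).

*Step 5: defining $Z_j$.* Take the partition from Lemma 5. For each nonempty $qK$, fix a pumpable section containing it. It is supplied by Step 2. For $|x|=t_0$, put $Z_j(x)=\{[x]_j\}$. For longer $x$, let $Z_j(x)$ be the section fixed for $qK$, where $q=[x_{\le t_0}]_j$ and $K$ contains the word of Lemma 6.

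The state $q$ is definable by the remark after Lemma 1. The language $K$, prefixed with $t_0$ blank letters, is star-free and so has a $\mathrm{pLTL}_f$ formula. Substitute the formulas of Lemma 6 for the letters, and "the time is at most $t_0$" for the blank. This defines $Z_j$. □

*Proof of Theorem 1(a).* Let $Z\subseteq Q_0$ be supplied, and consider a supply for one of its lines. The histories $x_{n+k\ell}$ visit every state of $Z$ over that line infinitely often. By Lemma 3, their acceptance is eventually constant. So all these states agree on $\varphi$. By primary decomposition, any two elements of a coset are joined by a chain of lines inside it. Hence all states of $Z$ agree on $\varphi$.

For $|x|\ge t_0$, the truth of $\varphi$ is therefore a function of $Z_0(x)$, which is definable by Lemma 7. Shorter histories are covered by the remark after Lemma 1. □

### 5.4. Upper Bounds for Other Gates

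*Proof of Theorem 1(b).* Choose $m$ with $A^m=I$ for all the constant gates of finite order. Add $m$ new colours, intended to show the time modulo $m$. Let $\mathrm{ok}_0$ say that the current node has always carried exactly the correct new colour. This is expressible in $\mathrm{pLTL}_f$, by checking the first step and each pair of consecutive steps. Let $\mathrm{ok}_{i+1}$ say that $\mathrm{ok}_i\wedge\Box\,\mathrm{ok}_i$ has always held.

In a layer with such a gate $A$, the vector $\boldsymbol h'(t)=A^{-t}\boldsymbol h(t)$ satisfies

$$\boldsymbol h'(t)=\boldsymbol h'(t-1)+A^{-t}b(\boldsymbol f(t)).$$

Reading $A^{\pm t}$ off the new colours gives a diagonal GSSM. By induction over the layers, it agrees with the original wherever $\mathrm{ok}_L$ holds. With Section 5.1, we obtain a diagonal GSSM for $\varphi\wedge\mathrm{ok}_L$. By (a), this property has a $\mathrm{pLTL}_f\times\mathrm K^\#$ formula. Replacing the new colours by modular predicates yields a formula equivalent to $\varphi$. □

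*Proof of Theorem 1(c).* We show by downward induction that $x\mapsto\{[x]_j\}$ is definable by stratified formulas. For $j=L+1$, this is the length modulo $M$. For $j\le L$, Lemma 6 obtains $[x]_j$ by running a finite automaton on definable letters. That run is definable in $\mu\mathrm{TL}_f$, and substituting closed stratified formulas for the letters preserves stratification. Finally, $[x]_0$ determines $\varphi$, and short histories are treated as before. □

### 5.5. Separation

The three classes of Theorem 1 and $\mu\mathrm{TL}_f\times\mathrm K^\#$ form a strict chain, with no complexity-theoretic assumption. On words, $(aa)^*$ separates (a) from (b), and parity separates (b) from (c) [14, 18]. The formula $\mathtt{rec}X.(c\vee\Diamond\mathtt YX)$ depends on colours arbitrarily far from the root, so no GSSM recognises it.

Gluing uses the freedom to change edges over time. This cannot be avoided.

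**Theorem 2 (Static edges).** *Over histories whose edge set is constant, some property is definable in $\mu\mathrm{TL}_f\times\mathrm K^\#$ and recognised by a diagonal GSSM, but is not definable in $\mathrm{pLTL}_f\times\mathrm K^\#$.*

*Proof.* Use two colours $e$ and $o$, and end a *round* whenever the root has $e$. Call a history *well formed* if

- all neighbours of the root have degree one, and the last step ends a round;
- no neighbour has $o$ when the root has $e$, and exactly one has $o$ at every other step;
- every neighbour has $o$ in every round, that is, $e\to\Box\mathtt Y((\neg\Diamond e)\,\mathtt S\,o)$ has always held.

These conditions are expressible in $\mathrm{pLTL}_f\times\mathrm K^\#$. The property says that the history is well formed and that the number of rounds is at least the degree of the root. A diagonal GSSM recognises it, counting the rounds with gate $1$.

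Consider the guarded system

$$X=\mathtt YX\vee(o\wedge\neg\Diamond\mathtt YZ),\qquad Z=\neg e\wedge\big(\mathtt YZ\vee\Diamond(o\wedge\neg\mathtt YX)\big).$$

Read $X$ at a neighbour as "marked", and $Z$ at the root as "a neighbour was marked in this round". Each round marks exactly the first unmarked neighbour that shows $o$, if there is one. So well-formedness together with $\Box X$ defines the property.

Now take a star with $m$ leaves and repeat one well-formed round. We claim that a $\mathrm{pLTL}_f\times\mathrm K^\#$ formula of temporal nesting depth $d$ has the same truth values in all rounds from round $d+1$ on, whatever $m$ is. Connectives and counting preserve such periodicity, and $\mathtt Y$ delays it by at most one round. So does $\mathtt S$: once its arguments are periodic, every round acts on its truth value by the same map, which is the identity or a constant. For $m=d+2$, the formula therefore cannot distinguish $m-1$ rounds from $m$ rounds. □

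## 6. The Parallel with Words

Table 1 compares the results with the earlier bounds.

**Table 1.** The properties of $\mu\mathrm{TL}_f\times\mathrm K^\#$ recognised by each architecture.

| Architecture | Shown in [8] | Shown here |
|---|---|---|
| Diagonal GSSM | $\ge\mathrm{pLTL}_f\times\mathrm K^\#$ | $=\mathrm{pLTL}_f\times\mathrm K^\#$ |
| Periodically mixed GSSM | $\ge\mathrm{pLTL}_f[\mathrm{MOD}]\times\mathrm K^\#$ | $=\mathrm{pLTL}_f[\mathrm{MOD}]\times\mathrm K^\#$ |
| GSSM, unrestricted gates | not treated | $=$ stratified fragment |
| recTGNN | all | |

1. **Diagonal gates** give the star-free temporal operators and no further finite-state property, even with unbounded precision.
2. **Unrestricted gates** give all regular languages over words. Over temporal graphs they still fall short of recTGNNs, and what they lack is precisely recursion through neighbours.
3. **Changing edges** are needed for the parallel. With static edges, a counter can replace some recursion through neighbours.

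## 7. Conclusion

Within $\mu\mathrm{TL}_f\times\mathrm K^\#$, the lower bound of Alsmann, Noori and Lange for diagonal GSSMs is exact, for all tame layers in real arithmetic. The same method determines the power of periodically mixed and unrestricted gates.

For gates with negative input-dependent entries, and for constant gates of infinite order, we obtain only the upper bound of Theorem 1(c). We also leave open whether it is decidable that a given $\mu\mathrm{TL}_f\times\mathrm K^\#$ formula has a diagonal GSSM.
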